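# The Fewest Data-Latent Pairs That Can Locally Stabilize PaGoDA against an Undamped Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

PaGoDA stabilizes adversarial training with a reconstruction loss on data-latent pairs. Its stability proof needs the pairs to constrain all $P$ generator parameters. We determine how far this requirement can be lowered when the discriminator has no damping of its own, as in the Dirac-GAN or under the hinge loss. Suppose that the pairs supply $\alpha P<P$ scalar constraints, that the players are coupled by an invertible matrix of norm at most $L$, and that the adversarial loss repels the generator with curvature at least $\kappa=2L\sin\varphi$, where $0\le\varphi<\pi/2$. In the small-learning-rate limit, every fixed reconstruction weight gives a local convergence rate of at most

$$L\cos\varphi\,\tan\frac{\alpha(\pi+2\varphi)}{4}-L\sin\varphi .$$

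Whenever this value is nonzero, we construct a GAN that attains it. Stability is therefore impossible below $\alpha=4\varphi/(\pi+2\varphi)$ and occurs in some instances above it. We also give an exact law for finite learning rates. In the linearized dynamics with isotropic curvature $\kappa\le L$, even adaptive weights amplify some errors by $\Omega(1)\,e^{\Omega(\kappa/(\alpha L))}$. On an explicit family with small curvature and target rate, random pairs meet our lower bound up to logarithmic factors.

## 1 Introduction

PaGoDA, introduced by Kim et al. [1], trains a one-step generator with two losses. A reconstruction loss acts on data-latent pairs obtained by DDIM inversion, and an adversarial loss acts on fresh samples from the prior. Plain adversarial training can fail to converge even near an equilibrium [2, 3]. Kim et al. prove that a large enough reconstruction weight restores local convergence (their Theorems 3.2 and B.9).

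Each pair costs a full solve of the teacher's ODE. Kim et al. report that 1% of their pairs sufficed on ImageNet, and they leave the effect of the number of pairs open. We study the stability side of this question.

With $n$ pairs of $k$ output coordinates each, their proof needs $nk\ge P$. At their base resolution, the 1% figure lies close to this boundary: 25,000 images of size $64\times64\times3$ give 307M constraints for 296M parameters. Below the boundary, reconstruction leaves some parameter directions untouched. The adversarial dynamics can still rotate those directions into constrained ones. In the absence of repulsion, a theorem of Wang and Chizat [4] implies that a single pair generically gives convergence. Their rate estimates are perturbative, and their analysis does not cover the repulsive curvature that [1] allows.

We find the exact limit of this mechanism. The following statements concern undamped discriminators (Assumption 1).

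> **What a limited number of pairs can do**
>
> 1. **(Fixed weight)** The best local rate over all instances, pairs and weights has a closed form. Its sign gives the exact number of pairs below which every instance is unstable.
> 2. **(Adaptive weight)** In the linearized dynamics with isotropic curvature, every rule that uses far fewer pairs has exponentially large transients.
> 3. **(Random pairs)** For well-conditioned features and small curvature, random pairs only need to resolve each narrow band of oscillation frequencies.

The first item is our main result. The bound counts the winding of a determinant along a circular arc. The matching construction distributes that winding evenly over the available constraints.

## 2 Preliminary

Let $\theta\in\mathbb R^P$ and $\psi$ be the generator and discriminator parameters, and let $E$ be the encoder. With $n\ge1$ pairs $(\mathbf x_i,\mathbf z_i=E(\mathbf x_i))$, the objective of [1, Appendix B.3] becomes

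$$\mathcal L(\theta,\psi)=\frac{\eta}{n}\sum_{i=1}^n\|\mathbf x_i-G_\theta(\mathbf z_i)\|^2+\mathbb E_{p_{\rm data}}f(D_\psi(\mathbf x))+\mathbb E_{p_{\rm prior}}f(-D_\psi(G_\theta(\mathbf z))).$$

Here $\eta>0$, $f'(0)>0$, $f''(0)\le0$, and $\mathcal L$ is $C^2$ near an equilibrium, which we place at the origin. As in [1], the equilibrium generator matches $p_{\rm data}$ and reconstructs the data. The equilibrium discriminator and its input gradient vanish on the data.

Write $F(\mathbf z)=\nabla_\theta G_0(\mathbf z)$. The computation in [1, Lemma B.8] gives the Jacobian of $(-\nabla_\theta\mathcal L,\nabla_\psi\mathcal L)$:

$$J=\begin{bmatrix}H-A&-B^\top\\ B&-\Gamma\end{bmatrix},\qquad A=\frac{2\eta}{n}\sum_{i=1}^nF(\mathbf z_i)^\top F(\mathbf z_i).$$

The block $B$ couples the players. The other two blocks are

$$H=f'(0)\,\mathbb E[F^\top(\nabla_{\mathbf x}^2D_0)F],\qquad \Gamma=-2f''(0)\,\mathbb E[\nabla_\psi D_0\nabla_\psi D_0^\top]\succeq0 .$$

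Kim et al. assume $\nabla^2_{\mathbf x}D_0\succeq0$, so $H\succeq0$ pushes the generator away from the equilibrium. Their proof takes $\eta$ large enough that $A\succ H$.

**Assumption 1.**

- (i) $H\succeq\kappa I$ for some $\kappa\ge0$.
- (ii) $\|B\|\le L$.
- (iii) $\Gamma=0$, and $B$ is square and invertible.

The condition $\Gamma=0$ holds for the hinge and Wasserstein losses, where $f''(0)=0$. It holds for every $f$ when $\nabla_\psi D_0$ vanishes on the data, as in the Dirac-GAN [3]. Reconstruction is then the only source of damping.

Let $k$ bound the rank of $F(\mathbf z)$. The output dimension is always such a bound. Set

$$r=nk,\qquad\alpha=r/P,$$

so that $\operatorname{rank}A\le r$. **We assume $r<P$, except in Section 4.2.** Matrix norms are operator norms unless marked otherwise.

Alternating gradient descent with learning rate $h$ has Jacobian

$$T_h=\begin{bmatrix}I&0\\hB&I\end{bmatrix}\begin{bmatrix}I+h(H-A)&-hB^\top\\0&I\end{bmatrix}.$$

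The equilibrium is locally exponentially stable if the spectral radius of $T_h$ is below one, and unstable if it is above one. Since $T_h=I+hJ+O(h^2)$, this radius is $1-h\rho(J)+o(h)$, where

$$\rho(J)=-\max\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }J\}.$$

We call $\rho(J)$ the *rate*.

## 3 Stability with a Fixed Reconstruction Weight

### 3.1 Small Learning Rates

**Theorem 3.1.** *Suppose that Assumption 1 holds with $\kappa<2L$, and let $\varphi=\arcsin(\kappa/2L)$. For every choice of pairs and every $\eta>0$,*

$$\rho(J)\le\rho_*:=L\cos\varphi\,\tan\frac{\alpha(\pi+2\varphi)}4-L\sin\varphi .$$

*For all such $P,n,k,\kappa,L$ with $\rho_*\neq0$, some smooth GAN with $n$ pairs satisfies Assumption 1 with $H=\kappa I$ and has $\rho(J)=\rho_*$. In particular, define*

$$\alpha_*=\frac{4\varphi}{\pi+2\varphi}.$$

- *If $\alpha<\alpha_*$, every instance is unstable for every $\eta$ and every $h<h_0(\alpha,\kappa,L)$.*
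- *If $\alpha>\alpha_*$, some instance is locally exponentially stable for all small $h$.*

| $\kappa/L$ | $0.01$ | $0.1$ | $1$ | $\to2$ |
|---|---|---|---|---|
| Threshold for $nk/P$ | $0.0063$ | $0.062$ | $1/2$ | $\to1$ |

If $H\succeq2LI$, letting $\kappa\uparrow2L$ shows that every instance with $r<P$ is unstable for small $h$. The full-rank requirement of [1] then cannot be lowered at all.

For $\kappa=0$ the threshold vanishes, but the best rate is only $L\tan(\pi nk/4P)$. For example, when $P=3$, $r=2$ and $L=\sqrt3$, the optimum $\rho_*=1$ is attained by

$$B=\begin{bmatrix}1&0&0\\2/\sqrt3&1&0\\-2/3&2/\sqrt3&1\end{bmatrix},\qquad A=B+B^\top,\qquad H=0.$$

Being above the threshold does not stabilize every instance. If $B=LI$ and $H=\kappa I$, each vector in $\ker A$ produces a mode that does not decay.

### 3.2 Finite Learning Rates

Theorem 3.1 is the limit of an exact statement about the algorithm itself.

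**Theorem 3.2.** *Suppose that Assumption 1 holds. Let $R=\sqrt{1+h\kappa}$, and suppose that $R-1<hL<R+1$. Let $z_0=Re^{i\vartheta}$, with $0<\vartheta<\pi$, satisfy $|z_0-1|=hL$. Define*

$$\beta=\pi-\arg(1-1/z_0),\qquad\sigma_*=\tan\frac\vartheta2\,\tan\frac{\alpha\beta}2,\qquad q_*=R\max\Big\{0,\frac{1-\sigma_*}{1+\sigma_*}\Big\}.$$

*For every choice of pairs and every $\eta>0$, the spectral radius of $T_h$ is at least $q_*$. If $q_*\ne1$, equality holds for some smooth GAN with $n$ pairs that satisfies Assumption 1 with $H=\kappa I$.*

No divisibility relation between $P$ and $r$ is needed. Unequal learning rates are covered by rescaling $\psi$: making the discriminator $c$ times faster replaces $L$ by $\sqrt c\,L$.

### 3.3 Large Weights and Damped Discriminators

The theorem of [1] gives stability for all sufficiently large $\eta$. When $\kappa>0$ and $r<P$, large weights have the opposite effect.

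**Proposition 3.3.** *Under Assumption 1, any fixed set of pairs satisfies $\limsup_{\eta\to\infty}\rho(J)\le-\kappa/2$.*

A very large weight freezes the constrained directions, so they stop absorbing error from the others.

A lower bound on the number of pairs also survives without Assumption 1(iii).

**Proposition 3.4.** *Assume only (i) and (ii), with any number of discriminator parameters and any $\Gamma\succeq0$. If $\rho(J)\ge0$, then*

$$(P-r)\arctan\frac{\kappa}{3L}\le\frac{\pi r}2+\frac{\operatorname{tr}\Gamma}{L}.$$

## 4 Adaptive Weights and Random Pairs

### 4.1 Arbitrary Use of the Pairs

In practice, PaGoDA uses minibatches, a perceptual loss and adaptive weighting. Once the generator is linearized, the gradient of any loss on its outputs at $\mathbf z_1,\dots,\mathbf z_n$ lies in

$$\mathcal V=\sum_i\operatorname{range}F(\mathbf z_i)^\top,\qquad\dim\mathcal V\le r.$$

We therefore keep the adversarial step fixed and allow arbitrary corrections $u_s\in\mathcal V$. For $H=\kappa I$ and $\Gamma=0$, the linearized dynamics of $x_s=(\theta_s,\psi_s)$ are

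$$\theta_{s+1}=(1+h\kappa)\theta_s-hB^\top\psi_s+u_s,\qquad\psi_{s+1}=\psi_s+hB\theta_{s+1}.\tag{1}$$

**Theorem 4.1.** *Let $B$ be square with $\|B\|\le L$. Suppose that $h\kappa\le1$, $hL\le3$ and $m:=\lfloor(P-1)/r\rfloor\ge3$. For each integer $0\le t\le m/(2h(\kappa+6L))$, there is a unit vector $x_0$ such that every solution of (1) starting from $x_0$ satisfies*

$$\|x_t\|+11me^{-m/2}\max_{s\le t}\|x_s\|\ge(1+h\kappa)^{t/2}.$$

For $0<\kappa\le L$, the largest admissible $t$ gives

$$\max_s\|x_s\|\ge c\exp\Big(\frac{c\,\kappa P}{Lr}\Big)$$

with a universal $c>0$. This bound is trivial when $m<3$. Thus the scale $r\asymp\kappa P/L$ of Theorem 3.1 also limits rules that know the whole state.

For $\kappa=0$, halving every initial error takes more than $m/(12hL)$ iterations, unless some trajectory overshoots by a factor of at least $e^{m/2}/(22m)$.

### 4.2 Randomly Drawn Pairs

The extremal GANs are built around their pairs. We now fix the GAN and draw $\mathbf x_i$ independently from $p_{\rm data}$.

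The eigenvalues of $\Omega=(B^\top B)^{1/2}$ are the frequencies of the adversarial oscillation. For an interval $\mathcal I$, let $\mathbf 1_{\mathcal I}(\Omega)$ be the spectral projector. Define

$$\Lambda(w)=\operatorname*{ess\,sup}_{\mathbf x}\ \sup_{|\mathcal I|\le2w}\|F(E(\mathbf x))\mathbf 1_{\mathcal I}(\Omega)\|^2 .$$

**Theorem 4.2.** *Suppose that Assumption 1 holds and that $aI\preceq\mathbb E[F(\mathbf z_1)^\top F(\mathbf z_1)]\preceq I$ with $a>0$. Let $0<w\le\lambda_{\min}(\Omega)$ and*

$$n\ge\frac{8\Lambda(w)}a\log\frac{2P^2}{\delta}.$$

*With probability at least $1-\delta$, every $\eta>0$ satisfying*

$$\frac{180\|H\|}{a}\le\eta\le\frac{w}{8+2\log(L/w)}$$

*gives $\|e^{tJ}\|\le5e^{-a\eta t/36}$ for all $t\ge0$.*

For comparison, the trace of $J$ shows that the population reconstruction loss has rate at most $\eta$.

For an explicit family, let $P=pk$ and let $\Phi$ be the standard normal distribution function. Use the GAN in the proof of Lemma A.1 with

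$$F(\mathbf z)=\big(\sqrt2\cos(\pi j\Phi(\mathbf z))\big)_{j=1}^p\otimes I_k,\qquad B=\operatorname{diag}\big(\tfrac L2(1+j/p)\big)_{j=1}^p\otimes I_k .$$

Then $H=\kappa I$, $a=1$ and $\Lambda(w)\le2+8wp/L$. For a target rate $\rho>0$, take $\eta=\max\{36\rho,180\kappa\}$ and $w=2\eta(4+\log(L/\eta))$. If $\varepsilon=(\rho+\kappa)/L$ is below a universal constant, then

$$n=O\Big(\big(1+\tfrac{\varepsilon P}{k}\log\tfrac1\varepsilon\big)\log\tfrac{2P}\delta\Big)$$

random pairs achieve rate $\rho$. By Theorem 3.1, no choice of pairs does so with fewer than $c\,\varepsilon P/k$.

All proofs are in Appendix A.

## 5 Conclusion

Against an undamped discriminator, at small learning rates and for $\kappa<2L$, PaGoDA's requirement $nk\ge P$ can be lowered in the best case to $nk>4\varphi P/(\pi+2\varphi)$. No fixed weight stabilizes training below that threshold. When the curvature is positive, using fewer than $P$ constraints also requires a moderate reconstruction weight.

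## A Theoretical Analysis

### A.1 Preliminaries

We first show that the matrices constructed below come from actual GANs.

**Lemma A.1.** *Let $B\in\mathbb R^{P\times P}$, $\kappa\ge0$, $\eta>0$, and $A\succeq0$ with rank at most $nk$. For any distinct latents $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R$, some smooth GAN has these blocks $A$ and $B$, together with $H=\kappa I$, $\Gamma=0$ and $\mathbb E[F^\top F]=I$.*

*Proof.* Let the data be $(\mathbf z,0)\in\mathbb R\times\mathbb R^k$ with $\mathbf z\sim\mathcal N(0,1)$. Let $E$ return the first coordinate, and let the prior be $\mathcal N(0,1)$. For a smooth bounded $F:\mathbb R\to\mathbb R^{k\times P}$ with $\mathbb E[F^\top F]=I$, set

$$G_\theta(\mathbf z)=(\mathbf z,F(\mathbf z)\theta),\qquad D_\psi(\mathbf z,\mathbf y)=\frac{\frac\kappa2\|\mathbf y\|^2-\psi^\top BF(\mathbf z)^\top\mathbf y}{f'(0)} .$$

Up to a zero row, $F$ is the generator's Jacobian. The origin satisfies the equilibrium conditions of Section 2. The adversarial loss is

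$$2f(0)+\psi^\top B\theta-\tfrac\kappa2\|\theta\|^2+O(\|(\theta,\psi)\|^4),$$

which gives the required $B$, $H$ and $\Gamma$.

Now write $A=\frac{2\eta}n\sum_iF_i^\top F_i$ with $F_i\in\mathbb R^{k\times P}$. Choose smooth bumps $b_i$ with disjoint supports and $b_i(\mathbf z_i)=1$. Make them narrow enough that $S=\sum_i\mathbb E[b_i^2]F_i^\top F_i\prec I$. Let the first row of $F_0$ consist of $P$ orthonormal bumps supported elsewhere, and let its other rows vanish. Then

$$F=\sum_ib_iF_i+F_0(I-S)^{1/2}$$

satisfies $F(\mathbf z_i)=F_i$ and $\mathbb E[F^\top F]=I$. ∎

For invertible $B$ and the logistic $f$, this GAN meets the hypotheses of [1, Theorem B.9], with positive definiteness of $F^\top F$ imposed on its average. The pointwise condition stated there forces $P\le k$, but the proof uses only the average. For $f(u)=u$, the training dynamics of this GAN are exactly linear.

Next we reduce $T_h$ to a symmetric matrix polynomial. Put $C=h(A-H+\kappa I)$. Since $C\preceq hA$, it has at most $r$ positive eigenvalues. Block elimination gives

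$$\det(zI-T_h)=\det Q(z),\qquad Q(z)=(z-1)\big((z-R^2)I+C\big)+zh^2B^\top B .$$

On the circle $|z|=R$ we have $(z-1)(z-R^2)/z=-|z-1|^2$. Hence, on that circle,

$$\frac{Q(z)}z=\zeta(z)C-N(z),\qquad\zeta(z)=1-\frac1z,\qquad N(z)=|z-1|^2I-h^2B^\top B.\tag{2}$$

The matrix $N(z)$ is real and symmetric. On the open upper semicircle, $\operatorname{Im}\zeta(z)>0$.

**Lemma A.2.** *Suppose that all roots of $\det Q$ have modulus at most $q<R$. Then $Q(-R)\succ0$. Let $\Delta$ be the increase of a continuous argument of $\det(Q(z)/z)$ along $z=Re^{is}$, as $s$ runs from $\vartheta$ to $\pi$. Then*

$$\Delta\ge2P\arctan\Big(\frac{R-q}{R+q}\cot\frac\vartheta2\Big),$$

*with equality if all roots equal $q$.*

*Proof.* For real $x\le-R$, the matrix $Q(x)$ is symmetric and invertible. It is positive definite as $x\to-\infty$, so $Q(-R)\succ0$.

Let $z_1,\dots,z_{2P}$ be the roots. The derivative of the argument with respect to $s$ is

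$$\sum_j\Big(\operatorname{Re}\frac z{z-z_j}-\frac12\Big)=\frac12\sum_j\frac{R^2-|z_j|^2}{|z-z_j|^2}.$$

The roots are invariant under conjugation. Therefore

$$\Delta=\sum_ju(z_j),\qquad u(y)=\frac14\int_\vartheta^{2\pi-\vartheta}\frac{R^2-|y|^2}{|Re^{is}-y|^2}\,ds .$$

The function $u$ is harmonic, so its minimum over $|y|\le q$ is attained on $|y|=q$. The Poisson kernel decreases with angular distance. Its mass on the omitted arc $[-\vartheta,\vartheta]$ is thus largest at $y=q$, and $u$ is smallest there. Finally,

$$u(q)=\Big[\arctan\Big(\frac{R+q}{R-q}\tan\frac s2\Big)\Big]_{s=\vartheta}^{s=\pi}=\arctan\Big(\frac{R-q}{R+q}\cot\frac\vartheta2\Big).\qquad∎$$

### A.2 The Lower Bound

***Proof of the inequality in Theorem 3.2.*** Let $q$ be the spectral radius of $T_h$. Since $q_*<R$, we may assume $q<R$.

For $z=Re^{is}$ with $\vartheta<s\le\pi$, we have $|z-1|>hL$ and hence $N(z)\succ0$. Let $c_j(s)$ be the ordered eigenvalues of $N^{-1/2}CN^{-1/2}$. They are real and continuous in $s$. By Sylvester's law of inertia, at most $r$ of them are positive. By (2),

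$$\det(-Q(z)/z)=\det N(z)\prod_j(1-c_j\zeta).$$

At $s=\pi$ every factor is positive, because $Q(-R)\succ0$. For $s<\pi$, no factor lies on $(-\infty,0]$, because $\operatorname{Im}\zeta>0$. The principal arguments are therefore continuous on $(\vartheta,\pi]$. They satisfy

$$\operatorname{Arg}(1-c_j\zeta)\ge\begin{cases}0,&c_j\le0,\\ \arg\zeta-\pi,&c_j>0.\end{cases}$$

The second case holds because $1-c_j\zeta$ is a positive combination of $1$ and $-\zeta$.

So the argument of the determinant increases by at most $r(\pi-\arg\zeta(Re^{is}))$ between $s$ and $\pi$. Letting $s\downarrow\vartheta$ gives $\Delta\le r\beta$. Lemma A.2 now yields

$$\arctan\Big(\frac{R-q}{R+q}\cot\frac\vartheta2\Big)\le\frac{\alpha\beta}2<\frac\pi2 .$$

Thus $(R-q)/(R+q)\le\sigma_*$, which implies $q\ge q_*$. ∎

### A.3 The Matching Construction

The next lemma divides $P$ equal rank-one phase increments evenly among $r$ directions.

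**Lemma A.3.** *Let $0<\tau\le b<2\pi$ and $P\tau=rb$. There are real unit vectors $e_1,\dots,e_P\in\mathbb R^r$ such that the matrices $U_j=I+(e^{i\tau/2}-1)e_je_j^\top$ satisfy*

$$U_P\cdots U_1\,U_1\cdots U_P=e^{ib}I .$$

*Proof.* Put $S_0=I$ and $S_j=U_jS_{j-1}U_j$. Each $S_j$ is symmetric and unitary. Its real and imaginary parts commute, so it has a real orthonormal eigenbasis.

We maintain the following invariant. If $j\tau=\ell b+a$ with $\ell$ an integer and $0\le a<b$, then the eigenvalues of $S_j$ are $e^{ib}$ taken $\ell$ times, $e^{ia}$ taken once if $\ell<r$, and $1$ in all remaining places. At $j=P$ this is the claim.

Let $j<P$, so that $\ell<r$. Let $v_1$ be the eigenvector for $e^{ia}$. If $a+\tau\le b$, take $e_{j+1}=v_1$.

Otherwise $(\ell+1)b<(j+1)\tau\le rb$, so there is a further eigenvector $v_2$ with eigenvalue $1$. Take $e_{j+1}=\sqrt p\,v_1+\sqrt{1-p}\,v_2$. Only the plane spanned by $v_1,v_2$ is affected. On it, $S_{j+1}$ has determinant $e^{i(a+\tau)}$ and trace

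$$2e^{i(a+\tau)/2}\Big[p\cos\frac{a+\tau}2+(1-p)\cos\frac{a-\tau}2\Big].$$

Its eigenvalues are $e^{ib}$ and $e^{i(a+\tau-b)}$ precisely when the bracket equals $\cos(b-\frac{a+\tau}2)$. Some $p\in[0,1]$ achieves this, since

$$\cos\Big(b-\frac{a+\tau}2\Big)-\cos\frac{a+\tau}2=2\sin\frac b2\,\sin\frac{a+\tau-b}2\ge0,$$

$$\cos\frac{a-\tau}2-\cos\Big(b-\frac{a+\tau}2\Big)=2\sin\frac{b-\tau}2\,\sin\frac{b-a}2\ge0.\qquad∎$$

***Proof of attainment in Theorem 3.2.*** The quantity $\sigma_*$ is continuous in $\vartheta$. It tends to zero with $\vartheta$, because $\alpha<1$. If $\sigma_*>1$, we may therefore decrease $\vartheta$, and with it $L$, until $\sigma_*=1$. So assume $\sigma:=\sigma_*\le1$, and put

$$\nu=\tan(\vartheta/2),\qquad\lambda=i\nu,\qquad\text{so that}\quad z_0=R\,\frac{1+\lambda}{1-\lambda}.$$

*Step 1: the matrices.* Apply Lemma A.3 with $b=2\beta$ and $\tau=2\alpha\beta$. Let $V\in\mathbb R^{r\times P}$ have columns $v_j=\sqrt{2\sigma}\,e_j$. Let $X$ be the lower triangular matrix with $X+X^\top=V^\top V$. All its diagonal entries equal $\sigma$. Define

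$$Y=R(I-X)(I+X)^{-1},\qquad hB=I-Y,\qquad hA=C=R^2I-Y^\top Y,\qquad H=\kappa I .$$

Then

$$(I+X)^\top C(I+X)=2R^2V^\top V,\tag{3}$$

so $A\succeq0$ and $\operatorname{rank}A\le r$. Substituting into the definition of $Q$ gives

$$Q(z)=(zI-Y^\top)(zI-Y).$$

The matrix $Y$ is triangular with diagonal $q_*$. Hence every eigenvalue of $T_h$ equals $q_*$, and $B$ is invertible when $q_*\neq1$.

It remains to prove $\|B\|\le L$. This is equivalent to $N(z_0)\succeq0$.

*Step 2: $\ker N(z_0)$ has dimension at least $r$.* Let $U=I-V(\lambda I+X)^{-1}V^\top$. For $x_0\in\mathbb C^r$, set

$$y=(\lambda I+X)^{-1}V^\top x_0,\qquad x_j=x_0-\sum_{i\le j}v_iy_i .$$

Forward substitution gives $(\lambda+\sigma)y_j=v_j^\top x_{j-1}$. Since $\sigma/\nu=\tan(\alpha\beta/2)$,

$$1-\frac{2\sigma}{\lambda+\sigma}=\frac{\nu+i\sigma}{\nu-i\sigma}=e^{i\alpha\beta}=e^{i\tau/2}.$$

It follows that $x_j=U_jx_{j-1}$. As $x_P=Ux_0$, we obtain $U=U_P\cdots U_1$, and so $UU^\top=e^{2i\beta}I$.

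Now let $Z=(\lambda I+X)^{-1}(\lambda I+X^\top)^{-1}V^\top$. Expanding $UU^\top$ and using $X+X^\top=V^\top V$ gives

$$UU^\top=I-2\lambda VZ .$$

Define

$$\mu=\tfrac12(z_0-1)(1-\lambda)^2=\tfrac12R(1+\nu^2)\,\zeta(z_0).$$

Then $\operatorname{Im}\mu=\frac12(1+\nu^2)\sin\vartheta=\nu$, so $\mu-\bar\mu=2\lambda$. Also $\bar\mu/\mu=e^{2i\beta}$. Comparing the two formulas for $UU^\top$ yields $VZ=\mu^{-1}I$. Hence $Z$ has rank $r$, and

$$\big[(\lambda I+X^\top)(\lambda I+X)-\mu V^\top V\big]Z=0 .$$

On the other hand, $(z_0I-Y)(I+X)=\frac{2R}{1-\lambda}(\lambda I+X)$. Together with (2) and (3), this gives

$$-z_0(I+X)^\top N(z_0)(I+X)=\frac{4R^2}{(1-\lambda)^2}\big[(\lambda I+X^\top)(\lambda I+X)-\mu V^\top V\big].$$

So the real matrix $N(z_0)$ has nullity at least $r$.

*Step 3: the other eigenvalues of $N(z_0)$ are positive.* Consider the invertible matrices $M=M_1+iM_2$ with $M_1,M_2$ real symmetric and $M_2\succeq0$. Their eigenvalues have arguments in $[0,\pi]$. Let $\Theta(M)$ be the sum of these arguments. It is a continuous argument of $\det M$ on this set.

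Moreover, $\Theta(S^\top MS)=\Theta(M)$ for every real $S$ with $\det S>0$. Indeed, along a path of such matrices from $I$ to $S$, the value of $\Theta$ is continuous and constant modulo $2\pi$.

By (2), $Q(z)/z$ belongs to this set along the arc from $z_0$ to $-R$. At $-R$ it is negative definite, so $\Theta=P\pi$ there. The equality case of Lemma A.2 gives $\Delta=2P\arctan(\sigma/\nu)=r\beta$. Therefore

$$\Theta(Q(z_0)/z_0)=P\pi-r\beta.\tag{4}$$

The kernels of $N(z_0)$ and $C$ have dimensions at least $r$ and $P-r$. They intersect trivially, since $Q(z_0)$ is invertible. Thus $\mathbb R^P=\ker N(z_0)\oplus\ker C$.

In a positively oriented basis adapted to this sum, the bilinear form $\zeta(z_0)C-N(z_0)$ is block diagonal. The first block is $\zeta(z_0)$ times a positive definite $r\times r$ matrix. The second is the real form $-N(z_0)$ on $\ker C$. If $N(z_0)$ has $n_+$ positive eigenvalues on that subspace, then

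$$\Theta(Q(z_0)/z_0)=r(\pi-\beta)+\pi n_+ .$$

Comparison with (4) gives $n_+=P-r$. Hence $N(z_0)\succeq0$. Lemma A.1 realizes these matrices as a GAN. ∎

### A.4 Small Learning Rates, Large Weights and Damped Discriminators

***Proof of Theorem 3.1.*** Since $\kappa<2L$, Theorem 3.2 applies for all small $h$. We have $R=1+h\kappa/2+O(h^2)$ and

$$h^2L^2=(R-1)^2+4R\sin^2(\vartheta/2).$$

It follows that $\vartheta/h\to L\cos\varphi$ and $(z_0-1)/h\to Le^{i(\pi/2-\varphi)}$. Hence $\beta\to\pi/2+\varphi$ and

$$q_*=1-h\rho_*+o(h).$$

The spectral radius of $T_h$ is $1-h\rho(J)+o(h)$, so $\rho(J)\le\rho_*$.

For attainment, take the extremal matrices $A_h,B_h$ of Theorem 3.2. All eigenvalues of $(T_h-I)/h$ equal $(q_*-1)/h$, which tends to $-\rho_*$. The trace of this matrix is

$$P\kappa-\operatorname{tr}A_h-h\operatorname{tr}(B_h^\top B_h).$$

Since $A_h\succeq0$ and $\|B_h\|\le L$, the matrices $A_h$ are bounded. Pass to a subsequential limit $(A,B)$ as $h\to0$. Then $A\succeq0$, $\operatorname{rank}A\le r$ and $\|B\|\le L$. All eigenvalues of the resulting $J$ equal $-\rho_*$. Finally, $(\det B)^2=\det J=\rho_*^{2P}\ne0$. Now apply Lemma A.1.

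The number $\rho_*$ has the sign of $\alpha(\pi+2\varphi)/4-\varphi$, which is the sign of $\alpha-\alpha_*$. If it is negative, then $q_*>1$ for all $h<h_0(\alpha,\kappa,L)$. If it is positive, the instance just constructed is stable for small $h$. ∎

***Proof of Proposition 3.3.*** Write $A=\eta A_0$ and $r_0=\operatorname{rank}A_0<P$. The eigenvalues of $J$ are the roots of

$$\det\big(\lambda^2I+\lambda(\eta A_0-H)+B^\top B\big).$$

Divide this polynomial by $\eta^{r_0}$. As $\eta\to\infty$, it converges locally uniformly to a nonzero multiple of

$$\lambda^{r_0}\det(\lambda^2I-\lambda H_0+K_0),$$

where $H_0$ and $K_0$ are the compressions of $H$ and $B^\top B$ to $\ker A_0$. The last determinant has $2(P-r_0)$ roots, with sum $\operatorname{tr}H_0\ge(P-r_0)\kappa$. One of them has real part at least $\kappa/2$. By Hurwitz's theorem, it is a limit of eigenvalues of $J$. ∎

***Proof of Proposition 3.4.*** Write $J=S+K$, where $S=\operatorname{diag}(H-A,-\Gamma)$ and $K$ is skew-symmetric with $\|K\|\le L$. For $y>L$, the Hermitian matrix $N_y=yI+iK$ is positive definite. Let $c_j(y)$ be the eigenvalues of $N_y^{-1/2}SN_y^{-1/2}$, and let $\lambda_j$ be those of $J$. Then

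$$\prod_j(y+i\lambda_j)=\det N_y\prod_j(1+ic_j).$$

We have $|\operatorname{Im}\lambda_j|\le L$ and $\operatorname{Re}\lambda_j\le0$, so each factor on the left has argument in $(-\pi/2,0]$. The sums of principal arguments on the two sides are continuous in $y$, agree modulo $2\pi$, and vanish as $y\to\infty$. Hence $\sum_j\arctan c_j\le0$.

Take $y=2L$, so that $LI\preceq N_y\preceq3LI$. By Ostrowski's theorem [14, Theorem 4.5.9], each ordered eigenvalue $c_j$ is the corresponding eigenvalue of $S$ divided by a number in $[L,3L]$.

At least $P-r$ eigenvalues of $H-A$ are at least $\kappa$, and each contributes at least $\arctan(\kappa/3L)$. The other $r$ contribute at least $-\pi/2$ each. The eigenvalues of $-\Gamma$ contribute at least $-\operatorname{tr}\Gamma/L$ in total. Summing proves the claim. ∎

### A.5 Analysis of Arbitrary Corrections

***Proof of Theorem 4.1.*** After an orthogonal change of $\psi$, we may assume that $B=\Omega$ is symmetric. Then (1) reads

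$$x_{s+1}=T(\Omega)x_s+(u_s,h\Omega u_s),\qquad T(\omega)=\begin{bmatrix}1&0\\h\omega&1\end{bmatrix}\begin{bmatrix}1+h\kappa&-h\omega\\0&1\end{bmatrix}.$$

Since $mr<P$, there is a unit vector $v$ orthogonal to $\Omega^j\mathcal V$ for all $0\le j<m$. Define $\Pi(\theta,\psi)=(v^\top\theta,v^\top\psi)$.

Expand $T(\omega)^s=\sum_jT_{s,j}\omega^j$. For complex $\omega$ with $|\omega|=eL$, we have $\|T(\omega)\|\le e^{h(\kappa+6L)}$. Cauchy's estimate gives

$$\|T_{s,j}\|L^j\le e^{m/2-j}\qquad(s\le t).\tag{5}$$

Let $W_s=\sum_{j\le m-2}T_{s,j}\otimes\Omega^j$. By the choice of $v$, we have $\Pi W_s(u,h\Omega u)=0$ for every $u\in\mathcal V$. Telescoping therefore eliminates the corrections:

$$\Pi x_t-\Pi W_tx_0=\sum_{s=0}^{t-1}\Pi\big(W_{t-s-1}T(\Omega)-W_{t-s}\big)x_s .$$

The difference $W_sT(\Omega)-W_{s+1}$ equals

$$(T_{s,m-2}T_{1,1}+T_{s,m-3}T_{1,2})\otimes\Omega^{m-1}+T_{s,m-2}T_{1,2}\otimes\Omega^m .$$

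Here $\|T_{1,1}\|\le2h$ and $\|T_{1,2}\|=h^2$. By (5) and $hL\le3$, the difference has norm at most

$$(5e^2+3e^3)hLe^{-m/2}\le100\,hLe^{-m/2}.$$

Also $thL\le m/12$, and (5) gives $\|T(\Omega)^t-W_t\|\le5e^{-m/2}$. Consequently,

$$\|\Pi x_t-\Pi T(\Omega)^tx_0\|\le11me^{-m/2}\max_{s\le t}\|x_s\|.$$

Let $v_j$ be the coordinates of $v$ in an eigenbasis of $\Omega$, with eigenvalues $\omega_j$. A $2\times2$ matrix $M$ satisfies $\|M\|_F^2\ge2|\det M|$, and $\det T(\omega)=1+h\kappa$. Thus

$$\|\Pi T(\Omega)^t\|_F^2=\sum_jv_j^2\|T(\omega_j)^t\|_F^2\ge2(1+h\kappa)^t .$$

The matrix $\Pi T(\Omega)^t$ has two rows, so its norm is at least $(1+h\kappa)^{t/2}$. Take $x_0$ to be its top right singular vector. ∎

### A.6 Analysis of Random Pairs

We use two published results.

**Matrix Chernoff bound [12].** Let $X_1,\dots,X_n$ be i.i.d. $d\times d$ matrices with $0\preceq X_i\preceq\Lambda I$ and $aI\preceq\mathbb EX_i\preceq I$. Then $\frac a2I\preceq\frac1n\sum_iX_i\preceq2I$ except with probability at most $2de^{-na/(8\Lambda)}$.

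**Wei's theorem [13].** Suppose $J_0+J_0^*\preceq0$, and let $\Psi=\inf\{\|(i\xi-J_0)v\|:\xi\in\mathbb R,\ \|v\|=1\}$. Then $\|e^{tJ_0}\|\le e^{\pi/2-\Psi t}$ for all $t\ge0$.

***Proof of Theorem 4.2.*** Again take $B=\Omega$. Let $\widehat\Sigma=\frac1n\sum_iF(\mathbf z_i)^\top F(\mathbf z_i)$.

The frequencies in any interval of length $2w$ lie in one of the $P$ intervals $[\omega_j,\omega_j+2w]$. Apply the Chernoff bound to the corresponding spectral subspaces. With probability at least $1-\delta$, every such compression of $\widehat\Sigma$ lies between $\frac a2I$ and $2I$. We work on this event.

Put $g=4+\log(L/w)$, $\gamma=2\eta\le w/g$ and $W(\theta,\psi)=\widehat\Sigma^{1/2}\theta$. With $H$ removed, the Jacobian is

$$J_0=K-\gamma W^*W,\qquad K=\begin{bmatrix}0&-\Omega\\\Omega&0\end{bmatrix}.$$

Fix $\xi\in\mathbb R$. Let $\Pi_j$ be the spectral projector of $-iK$ on $[\xi+(2j-1)w,\ \xi+(2j+1)w)$. Since $w\le\lambda_{\min}(\Omega)$, each interval contains eigenvalues of only one sign. A vector $v$ in the range of $\Pi_j$ therefore has half its squared norm in its $\theta$-component, and that component lies in one frequency band. Hence

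$$\tfrac a4\|v\|^2\le\|Wv\|^2\le\|v\|^2\qquad(v\in\operatorname{range}\Pi_j).\tag{6}$$

Define the normal matrix $\mathcal R$ to be zero on the range of $\Pi_0$ and the inverse of $i\xi-K$ on its orthogonal complement. For $j\neq0$, we have $\|\mathcal R\Pi_j\|\le1/((2|j|-1)w)$. At most $L/w+2$ of the projectors are nonzero. Summing over $j$ and using (6) gives

$$\|\mathcal R\|\le\frac1w,\qquad\|W\mathcal R\|^2=\|\mathcal RW^*\|^2\le\sum_{j\ne0}\frac1{(2|j|-1)^2w^2}\le\frac4{w^2},$$

$$\|W\mathcal RW^*\|\le\frac{2+\log(2L/w+3)}w\le\frac gw .$$

Let $\|v\|=1$ and $u=(i\xi-J_0)v$. Write $\|u\|=\epsilon\gamma$, and suppose $\epsilon\le1$. Taking the real part of $\langle u,v\rangle$ gives $\|Wv\|\le\sqrt\epsilon$. Moreover,

$$v-\Pi_0v=\mathcal Ru-\gamma\mathcal RW^*Wv .$$

Since $\gamma/w\le1/g\le1/4$, it follows that

$$\|v-\Pi_0v\|\le\tfrac34\sqrt\epsilon,\qquad\|W\Pi_0v\|\le\sqrt\epsilon+\tfrac12\epsilon+\sqrt\epsilon\le\tfrac52\sqrt\epsilon .$$

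By (6), $1\le\frac34\sqrt\epsilon+5\sqrt{\epsilon/a}\le6\sqrt{\epsilon/a}$. Thus $\epsilon\ge a/36$, which also holds trivially if $\epsilon>1$. So $\Psi\ge a\eta/18$.

Wei's theorem gives $\|e^{tJ_0}\|\le5e^{-a\eta t/18}$. Duhamel's formula and Grönwall's inequality then give

$$\|e^{tJ}\|\le5e^{-(a\eta/18-5\|H\|)t}\le5e^{-a\eta t/36}.\qquad∎$$

### A.7 Literature on Stability with Partial Damping

The analyses in [1, 2, 3] obtain stability by making one diagonal block of $J$ negative definite. Wang and Chizat [4] show that nonzero semidefinite damping generically suffices, and they compute the rate to leading order when the damping is small. Theirs is the closest work on games. Our bound holds for every weight, allows repulsive curvature, and is attained.

When $\Gamma=0$, the linearized flow is the oscillator system $\ddot\theta+(A-H)\dot\theta+B^\top B\theta=0$. Freitas and Lancaster [5] study its optimal decay rate for a fixed stiffness matrix, without a rank constraint. Liu, Liu and Rao [6] give sufficient conditions for stability under small indefinite damping.

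| Work | Damping | Repulsion allowed | Conclusion |
|---|---|---|---|
| Kim et al. [1] | Full rank in $\theta$, large | Yes | Stability |
| Wang and Chizat [4] | Any nonzero rank | No | Generic stability; rate for small damping |
| Liu, Liu and Rao [6] | Small | Yes | Sufficient conditions for stability |
| Theorems 3.1 and 3.2, with $\Gamma=0$ | Rank at most $r<P$, any size | Yes | Exact best rate and threshold |

Several of our tools have classical sources.

- Bounding performance by a total amount of phase goes back to the Bode–Fano limits [7].
- The triangular matrix $X$ and the factorization of $U$ follow Livšic's triangular models. For $\kappa=0$ and $h\to0$, our inequality is closely related to classical comparisons of the real and imaginary parts of Volterra operators. See [8] for both.
- Lemma A.3 is a multiplicative analogue of the spectral tetris construction of tight frames [9].
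- Theorem 4.1 uses a Krylov subspace argument to quantify a form of peaking [10].
- Theorem 4.2 combines the wave-packet approach of [11] with [12, 13].

We are not aware of an earlier statement of the exact laws in Theorems 3.1 and 3.2, with repulsion and with attainment at every rank.

## B Limitations

Our results concern local stability under exact adversarial gradients. They do not address sample quality, gradient noise or adaptive preconditioners such as Adam.

The exact laws require $\Gamma=0$. For general $\Gamma$ we prove only Proposition 3.4, which becomes vacuous when $\operatorname{tr}\Gamma$ is large. The threshold is positive only when the curvature is positive in every parameter direction.

The threshold is necessary for every instance, but it is attained by instances designed together with their pairs. For random pairs we match it only up to logarithmic factors, on the family of Section 4.2. We have not measured $\kappa$, $L$ or $\Lambda(w)$ for a trained image model.
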